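\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Rnf}{\mathcal{R}^{(nf)}}
\newcommand{\Cnf}{\mathcal{C}^{(nf)}}
\newcommand{\Cn}{\mathcal{C}^{(n)}}
\newcommand{\Rs}{\mathcal{R}^{*}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Feedback Can Nearly Double the Rates of a Physically Degraded Broadcast Channel with Noncausal Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noiseless feedback does not increase the capacity of a single-user channel with noncausal side information, nor that of a physically degraded broadcast channel with causal or no side information. We show that it can enlarge the capacity region of a physically degraded broadcast channel with noncausal side information. With $L$ receivers, feedback can multiply all the rates at once by a factor arbitrarily close to $L$, and never by more than $L$. A packet erasure example also shows that neither the inner bound nor the outer bound of Dai, Vinck, Zhuang and Luo for this model is tight.

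We then determine how much feedback can give once a link of negligible capacity is added. We construct one sequence of state-dependent links, heard identically by both receivers, with growing alphabets and capacities tending to zero. Place them in parallel with any finite-alphabet broadcast channel with noncausal side information whose weak output is a function of its strong output. In the limit, the capacity region without feedback is unchanged, while the capacity-equivocation region with feedback becomes an explicit single-letter region. No such links of vanishing capacity can do better. For an arbitrary finite-alphabet $L$-receiver broadcast channel without state, with all outputs fed back, the corresponding limit is the entire cut-set region.
\end{abstract}

\section{Introduction}\label{secI}

Wyner \cite{Wy} measured the secrecy of a message by the equivocation of an unintended receiver, and Csisz\'{a}r and K\"{o}rner \cite{CK} found the tradeoff between this equivocation, the rate of the confidential message and the rate of a common message. Ahlswede and Cai \cite{AC} showed that feedback from the legitimate receiver improves secrecy, since a key can be extracted from it.

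The effect of feedback on the rates themselves is a different matter. Feedback can help a general broadcast channel \cite{Du}, and even a stochastically degraded \cite{WW} or semideterministic \cite{BW} one. For a \emph{physically} degraded broadcast channel, however, El Gamal \cite{EG} proved that it does not change the capacity region.

Side information at the encoder did not seem to alter this picture. Gel'fand and Pinsker \cite{GP} found the capacity of a channel whose state is known noncausally, and Merhav and Weissman \cite{MW} showed that feedback does not increase it. (Feedback can help an encoder that sees the state only one step ahead \cite{LA}, but by \cite{MW} that gain disappears when the whole sequence is known.) Steinberg \cite{St} solved the degraded broadcast channel with causal side information and gave inner and outer bounds for the noncausal case. Dai, Vinck, Zhuang and Luo \cite{DVZL} added a confidential message and noiseless feedback from the stronger receiver. They proved that in the causal case feedback raises only the equivocation. For the noncausal case they obtained two bounds whose rate constraints are exactly those of Steinberg. This leaves two questions. Does feedback enlarge the capacity region when the side information is noncausal? Is either bound tight?

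We answer the first question positively and the second negatively. We know of no earlier example of a rate gain from feedback in this model. The mechanism is as follows. Suppose that a part of the channel is blocked by a state which the encoder knows but cannot cancel. The encoder broadcasts \emph{future} values of this state, with no message attached. It learns from the feedback what each receiver has obtained, and only then decides whose data to send through the blocked part. The message is thus chosen after the channel noise has acted.

This mechanism is not confined to special channels. A blocked link of arbitrarily small capacity is enough to run it on any channel whose weak output is a function of the strong one. The limiting capacity-equivocation region is the outer bound of \cite{DVZL} with one inequality deleted (Theorems \ref{T1} and \ref{T2}). For broadcast channels without state and with all outputs fed back, degraded or not, the limit is the cut-set region (Theorem \ref{T3}). The largest multiplicative gain from feedback on physically degraded channels with $L$ receivers is, as a supremum, exactly $L$ (Theorem \ref{T4}).

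The closest ideas are due to Yao and Jafar, who study broadcast channels assisted by non-signaling correlations. In \cite{YJ1} they exploit the small capacity of the finite-field fading dirty paper channel, which is the blocked link of our example, and obtain an $L$-fold gain from non-signaling assistance. In \cite{YJ2} they achieve Sato's region by an ``authentication'' scheme, in which a message-independent key is transmitted and a non-signaling box tests each receiver's output against that key. Our general link contains a test of the same kind. The resource is different: our link is an ordinary memoryless channel which takes no input from the receivers. The main point to be proved is that it carries almost nothing by itself, even though the encoder knows the key and chooses the test. For this we use a collision estimate of the type familiar from privacy amplification \cite{BBCM}.

All alphabets are finite and logarithms are binary. We write $V^{i}=(V_1,\dots,V_i)$, $V_{i}^{N}=(V_i,\dots,V_N)$ and $x^{+}=\max\{x,0\}$. For a nonnegative vector $r$ and $c\ge0$, the vector $r\ominus c$ has coordinates $(r_k-c)^{+}$, and $\mathcal{R}\ominus c=\{r\ominus c:r\in\mathcal{R}\}$. We often use the inequality $\sum_k(r_k-c)^{+}\le(\sum_kr_k-c)^{+}$. Convergence of regions is in the Hausdorff distance.

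Section \ref{secII} describes the model with two receivers and states the limiting capacity-equivocation region. Section \ref{secIII} treats $L$ receivers. Section \ref{secIV} works out the packet erasure example, and Section \ref{secV} concludes. The proofs of Theorems \ref{T1}--\ref{T4} are in the appendices.

\section{The Model with Two Receivers}\label{secII}

\subsection{The Model with Noncausal Side Information and Feedback}

\begin{definition}(\textbf{Channel})
A physically degraded broadcast channel $W$ consists of a state distribution $p_V$ and two transition laws $Q_1(y|x,v)$ and $Q_2(z|y)$. The states are i.i.d.\ and the channel is memoryless. Receiver 1 observes $Y$ and receiver 2 observes $Z$.
\end{definition}

\begin{definition}(\textbf{Encoder and decoders})
The common message $T$ and the confidential message $S$ are uniform on $\mathcal{T}$ and $\mathcal{S}$, and $S,T,V^N$ are independent. With feedback, $X_i$ is a function of $(S,T,V^N,Y^{i-1})$ and of private randomness. Without feedback, the argument $Y^{i-1}$ is absent. Receiver 1 estimates $(S,T)$ from $Y^N$, and receiver 2 estimates $T$ from $Z^N$.
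\end{definition}

\begin{definition}(\textbf{Achievable triples})
A nonnegative triple $(R_0,R_1,R_e)$ is achievable if there is a sequence of codes with $N\to\infty$, vanishing average error probabilities, and
\[
\frac{\log|\mathcal{T}|}{N}\to R_0,\qquad \frac{\log|\mathcal{S}|}{N}\to R_1,\qquad \liminf\frac{H(S|Z^N)}{N}\ge R_e .
\]
The closure of the set of triples achievable with feedback is $\Rnf(W)$. The closures of the sets of pairs $(R_0,R_1)$ achievable with and without feedback are $\Cnf(W)$ and $\Cn(W)$.
\end{definition}

In all single-letter regions below, $V\sim p_V$, and the auxiliary variables are conditionally independent of $(Y,Z)$ given $(X,V)$. Steinberg \cite{St} proved that $\Cn(W)$ contains every nonnegative pair with
\begin{equation}\label{inner}
R_0\le I(U;Z)-I(U;V),\qquad R_1\le I(K;Y|U)-I(K;V|U).
\end{equation}
The inner bound $\mathcal{R}^{(nfi)}$ of \cite[Theorem 5]{DVZL} consists of (\ref{inner}) and $R_e\le\min\{R_1,H(Y|Z)\}$. The outer bound $\mathcal{R}^{(nfo)}$ of \cite[Theorem 6]{DVZL} consists of the same constraint on $R_e$ and
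\begin{align}
R_0&\le I(U;Z)-I(U;V),\label{o1}\\
R_1&\le I(K;Y|U,A)-I(K;V|U,A),\label{o2}\\
R_0+R_1&\le I(U,A,K;Y)-I(U,A,K;V).\label{o3}
\end{align}
Deleting (\ref{o2}) and merging $A$ into $K$ gives the region
\begin{align*}
\Rs(W)=\bigcup\big\{(R_0,R_1,R_e)\ge0:\ &R_e\le R_1,\\
&R_0\le I(U;Z)-I(U;V),\\
&R_0+R_1\le I(U,K;Y)-I(U,K;V),\\
&R_e\le H(Y|Z)\big\},
\end{align*}
where the union is over $p(u,k,x|v)$. It suffices to take $|\mathcal{U}|\le|\mathcal{X}||\mathcal{V}|+1$ and $|\mathcal{K}|\le|\mathcal{X}||\mathcal{V}|$, so $\Rs(W)$ is compact (Appendix \ref{appSize}).

\subsection{The Model with a Public Link}

\begin{definition}(\textbf{Public link})
A link $\Gamma$ is a memoryless single-user channel with input $X'$, output $O$ and i.i.d.\ state $V'$ known noncausally to the encoder. Its capacity \cite{GP} is
\[
c(\Gamma)=\max_{p(k,x'|v')}\ I(K;O)-I(K;V').
\]
In the channel $W\times\Gamma$, the two components run in parallel, with independent states and noises, and every receiver hears $O$.
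\end{definition}

Thus $W\times\Gamma$ has input $(X,X')$, state $(V,V')$ and outputs $(Y,O)$ and $(Z,O)$. It is again a physically degraded channel of the kind defined above. Theorem \ref{T1} limits what a public link can do, and Theorem \ref{T2} shows that the limit is reached. They are proved in Appendices \ref{appT1} and \ref{appT2}.

\begin{theorem}\label{T1}
For every physically degraded $W$ and every link $\Gamma$ of capacity $c$,
\begin{align}
\Rnf(W\times\Gamma)\ominus c&\subseteq\Rs(W),\label{t1a}\\
\Cn(W\times\Gamma)\ominus c&\subseteq\Cn(W).\label{t1b}
\end{align}
Inclusion (\ref{t1b}) remains true if the link output $O$, and nothing else, is fed back.
\end{theorem}

\begin{theorem}\label{T2}
There are links $\Gamma_1,\Gamma_2,\dots$ with $c(\Gamma_b)\le2/b$ such that, for every $W$ in which $Z$ is a function of $Y$,
\[
\lim_{b\to\infty}\Rnf(W\times\Gamma_b)=\Rs(W),\qquad\text{whereas}\qquad\lim_{b\to\infty}\Cn(W\times\Gamma_b)=\Cn(W).
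\]
\end{theorem}

\begin{remark}\label{R1}
We record some consequences and limitations.
\begin{itemize}
\item The links do not depend on $W$, although the speed of convergence may. Their alphabets grow very quickly with $b$.

\item If $W$ has no state, $\Rs(W)$ is the union over $p_X$ of the sets
\[
R_0\le I(X;Z),\qquad R_0+R_1\le I(X;Y),\qquad R_e\le\min\{R_1,H(Y|Z)\}.
\]
For instance, let $Z$ be the output of a binary symmetric channel with crossover probability $p\in(0,\frac12)$, and let $Y=(X,Z)$. With $h$ the binary entropy function, $\Rs(W)$ contains $(1-h(p),h(p),h(p))$. In $\Cn(W)=\Cnf(W)$, the rate $R_0=1-h(p)$ forces $R_1=0$ \cite[Ch.~5]{EK}.

\item Any $W$ meets the hypothesis of Theorem \ref{T2} after $Y$ is replaced by $(Y,Z)$, which changes neither $\Cn(W)$ nor $\Rs(W)$. The hypothesis cannot simply be dropped. If $Y=X$ in the preceding example, the feedback reveals only $O$, and the last statement of Theorem \ref{T1} applies.

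\item The state of the link is essential. If neither $W$ nor $\Gamma$ has a state, then \cite{EG} and (\ref{t1b}) give $\Cnf(W\times\Gamma)\ominus c\subseteq\Cn(W)$.

\item Appendix \ref{appT1} shows that $\Rs(W\times\Gamma)\ominus c\subseteq\Rs(W)$. Since $\mathcal{R}^{(nfo)}\subseteq\Rs$, the outer bound of \cite{DVZL} is asymptotically tight on the channels $W\times\Gamma_b$ of Theorem \ref{T2}. The rate pairs of the inner bound stay within $2/b$ of $\Cn(W)$.
\end{itemize}
\end{remark}

\section{The Model with $L$ Receivers}\label{secIII}

Now let $W$ have transition law $Q(y_1,\dots,y_L|x,v)$, not necessarily degraded. Receiver $k$ wants an independent message $M_k$ of rate $R_k$, and there is no secrecy constraint. We write $\Cnf(W)$ for the capacity region when all outputs are fed back, and $\Cn(W)$ for the region without feedback. For $\cJ\subseteq\{1,\dots,L\}$ let $Y_{\cJ}=(Y_k)_{k\in\cJ}$. If $W$ has no state, its cut-set region is
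\[
\mathcal{C}^{*}(W)=\bigcup_{p_X}\Big\{(R_1,\dots,R_L)\ge0:\ \sum_{k\in\cJ}R_k\le I(X;Y_{\cJ})\text{ for all }\cJ\Big\}.
\]
The next two theorems are proved in Appendices \ref{appT3} and \ref{appT4}.

\begin{theorem}\label{T3}
For every $L$-receiver channel $W$ without state and every link $\Gamma$ of capacity $c$,
\[
\Cnf(W\times\Gamma)\ominus c\subseteq\mathcal{C}^{*}(W),\qquad \Cn(W\times\Gamma)\ominus c\subseteq\Cn(W).
\]
Moreover, for each $L$ there are links $\Gamma_b$ with $c(\Gamma_b)\le L/b$ such that, for every such $W$,
\[
\lim_{b\to\infty}\Cnf(W\times\Gamma_b)=\mathcal{C}^{*}(W).
\]
\end{theorem}

\begin{theorem}\label{T4}
Every $L$-receiver channel with noncausal side information satisfies $\Cnf(W)\subseteq L\cdot\Cn(W)$. For every $0<a<L$ there is such a channel, with $Y_{k+1}$ a function of $Y_k$ for each $k<L$, for which $\Cnf(W)\not\subseteq a\cdot\Cn(W)$.
\end{theorem}

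\begin{remark}
Two comments place these results.
\begin{itemize}
\item The channels in the second part of Theorem \ref{T4} are physically degraded, and feedback from receiver 1 alone suffices. Each receiver can also decode the messages of all weaker ones. For $L=2$ they therefore belong to the model of Section \ref{secII}.
\item Sato's region, attained in \cite{YJ2} with non-signaling assistance, minimizes each $I(X;Y_{\cJ})$ over all channels with the given marginals. The cut-set region contains it, and the two agree for physically degraded channels.
\end{itemize}
\end{remark}

\section{A Packet Erasure Example}\label{secIV}

Let $q$ be a prime power, $s=\log q$ and $0<\rho<1$. The channel $W_\rho$ has no state and has input $X\in\mathbb{F}_q$. A variable $E$, independent of the input, equals $2$ with probability $\rho$ and $1$ otherwise. Receiver 1 observes $Y=(X,E)$. Receiver 2 observes $Z=Y$ if $E=2$, and an erasure if $E=1$.

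The link $\Phi_q$ is the fading dirty paper channel of \cite{YJ1}:
\[
O=(G,\ X'+GV').
\]
Here $X'\in\mathbb{F}_q$, the state $V'$ is uniform on $\mathbb{F}_q$, and the channel draws $G$ uniformly from $\mathbb{F}_q\setminus\{0\}$, independently of $(X',V')$. Lemma \ref{Lcap} in Appendix \ref{appT2} shows that $c(\Phi_q)\le1$.

Let $W^{\rm pub}=W_\rho\times\Phi_q$, and let $W^{\rm priv}$ be the same channel except that only receiver 1 hears $O$. Both are physically degraded. Define
\begin{align*}
\mathcal{P}&=\{(R_0,R_1,R_e)\ge0:\ R_0\le\rho s,\ R_0+R_1\le s,\ R_e\le\min\{R_1,(1-\rho)s\}\},\\
\mathcal{D}&=\{(R_0,R_1)\ge0:\ R_0/\rho+R_1\le s\}.
\end{align*}

\begin{theorem}\label{T5}
For these channels the following hold.
\begin{enumerate}
\item $\mathcal{P}\subseteq\Rnf(W^{\rm pub})$ and $\Rnf(W^{\rm pub})\ominus1\subseteq\mathcal{P}$.
\item $\mathcal{D}\subseteq\Cn(W^{\rm pub})$ and $\Cn(W^{\rm pub})\ominus1\subseteq\mathcal{D}$.
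\item Every pair in $\Cnf(W^{\rm priv})$ has $R_0/\rho+R_1\le s+1$, while $(\rho s,(1-\rho)s,0)\in\mathcal{R}^{(nfo)}(W^{\rm priv})$.
\end{enumerate}
\end{theorem}

Take $q=256$ and $\rho=\frac12$. On $W^{\rm pub}$, feedback achieves $(4,4,4)$, whereas $2R_0+R_1\le11$ without feedback. Hence feedback enlarges the capacity region. The inner bound of \cite{DVZL} is not tight, because its rate pairs lie in $\Cn$. On $W^{\rm priv}$, the outer bound contains $(4,4,0)$, although $2R_0+R_1\le9$ even with feedback. Hence the outer bound is not tight either.

\begin{IEEEproof}[Proof of part 1]
Fix a triple in $\mathcal{P}$. Split $S$ into $S_a$ of rate $R_a=\min\{R_1,(1-\rho)s\}$ and $S_b$ of rate $R_b=R_1-R_a$, so that $R_0+R_b\le\rho s$. Multiply all rates by $1-\delta$, with $\delta>0$ arbitrary. Write $S_a$ as a queue of symbols of $\mathbb{F}_q$, called queue 1, and write $(T,S_b)$ as queue 2. For $1\le i<N$ the encoder sends
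\begin{equation}\label{scheme}
X_i=V'_{i+1},\qquad X'_{i+1}=\text{the next symbol of queue }E_i .
\end{equation}
It knows $E_i$ from the feedback. An empty queue supplies zeros, and $X'_1=X_N=0$.

A receiver that has seen $X_i$ recovers $X'_{i+1}$ from $O_{i+1}$. So receiver 1 reads both queues and receiver 2 reads queue 2. By the law of large numbers, both queues are emptied with probability tending to one. When $E_i=1$, the state $V'_{i+1}$ enters the observations of receiver 2 only through $X'_{i+1}+G_{i+1}V'_{i+1}$, where it acts as a one-time pad. Those observations are therefore independent of $S_a$, and the equivocation is at least $H(S_a)$. This proves the first inclusion.

For $W_\rho$ we have $I(X;Z)\le\rho s$, $I(X;Y)\le s$ and $H(Y|Z)\le(1-\rho)s$. Thus $\Rs(W_\rho)\subseteq\mathcal{P}$, and (\ref{t1a}) gives the second inclusion.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part 2]
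The region $\Cn(W_\rho)$ is given by $R_0\le I(U;Z)=\rho I(U;X)$ and $R_1\le I(X;Y|U)=H(X|U)$ \cite[Ch.~5]{EK}. It equals $\mathcal{D}$, and (\ref{t1b}) applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part 3]
Put $B_i=(Y_i,O_i)$, $U_i=(T,B^{i-1})$ and $K_i=(S,T,B^{i-1},V'^{\,N}_{i+1})$. Fano's inequality gives
\begin{equation}\label{p1}
NR_0-o(N)\le I(T;Z^N)\le\sum_iI(U_i;Z_i)=\rho\sum_iI(U_i;X_i)
\end{equation}
and
\begin{align}
NR_1-o(N)&\le I(S,T;B^N)-I(T;B^N)\nonumber\\
&\stackrel{(a)}{=}\sum_i\big[I(K_i;B_i)-I(K_i;V'_i)-I(U_i;B_i)\big]\nonumber\\
&\stackrel{(b)}{\le}N(s+1)-\sum_iI(U_i;X_i).\label{p2}
\end{align}
Step (a) uses Lemma \ref{Lchain} of Appendix \ref{appT1} and $I(T;B^N)=\sum_i[I(U_i;B_i)-I(B^{i-1};B_i)]$. Step (b) uses Lemma \ref{Lsplit} of that appendix and the fact that $B_i$ contains $X_i$. Dividing (\ref{p1}) by $\rho$ and adding (\ref{p2}) proves the bound.

Finally, let $X,X',V'$ be independent and uniform, and put $U=X$, $A=V'$, $K=X'$. The right sides of (\ref{o1}), (\ref{o2}) and (\ref{o3}) for $W^{\rm priv}$ are then $\rho s$, $s$ and $2s-s=s$.
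\end{IEEEproof}

\section{Conclusion}\label{secV}

El Gamal's theorem survives causal side information but fails for noncausal side information, and it fails by the largest factor that the single-user capacities allow. When the weak output is a function of the strong one, we have found the single-letter capacity-equivocation region that feedback attains with the help of a public link of vanishing capacity. For broadcast channels without state and with all outputs fed back, such a link yields the cut-set region.

We have not determined $\Rnf(W)$ for a general fixed channel with no added link. Theorem \ref{T5} shows that a formula for it must differ from both bounds of \cite{DVZL}.

\appendices

\section{Proof of Theorem \ref{T1}}\label{appT1}

We need three elementary lemmas. The first is the identity behind the Gel'fand--Pinsker converse.

\begin{lemma}\label{Lchain}
Let $V^N$ be i.i.d.\ and independent of $M$, let $B^N$ be arbitrary, and put $K_i=(M,B^{i-1},V_{i+1}^N)$. Then
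\[
I(M;B^N)=\sum_{i=1}^N\big[I(K_i;B_i)-I(K_i;V_i)-I(B^{i-1};B_i)\big].
\]
\end{lemma}
\begin{IEEEproof}
By the chain rule and the independence assumptions,
\begin{align*}
I(K_i;B_i)&=I(B^{i-1};B_i)+I(M;B_i|B^{i-1})+I(V_{i+1}^N;B_i|M,B^{i-1}),\\
I(K_i;V_i)&=I(B^{i-1};V_i|M,V_{i+1}^N).
\end{align*}
The last terms of the two lines have equal sums over $i$, by the Csisz\'{a}r sum identity \cite{CK}.
\end{IEEEproof}

\begin{lemma}\label{Lsplit}
Consider one use of $W\times\Gamma$, with any number of receivers. Let $U$ be conditionally independent of all outputs given $(X,V,X',V')$, and let $B$ be any group of outputs of $W$. Then $(U,O)\to(X,V)\to B$ is a Markov chain, and
\[
I(U;B,O)-I(U;V,V')\le I(U,O;B)-I(U,O;V)+c(\Gamma).
\]
\end{lemma}
\begin{IEEEproof}
The product form of the channel gives the stated chain and also $(U,V)\to(X',V')\to O$. Since $V$ and $V'$ are independent, the left side is at most
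\[
I(U,O;B)+I(U;O)-I(U;V)-I(U,V;V').
\]
Now use $I(U;O)-I(U;V)=I(U,V;O)-I(U,O;V)$ and $I(U,V;O)-I(U,V;V')\le c(\Gamma)$.
\end{IEEEproof}

\begin{lemma}\label{Lslack}
Let $r=(R_0,R_1,R_e)\ge0$ with $R_e\le R_1$. Suppose that for some $p(u,k,x|v)$ the other three inequalities defining $\Rs(W)$ hold after $c\ge0$ is added to their right sides. Then $r\ominus c\in\Rs(W)$.
\end{lemma}
\begin{IEEEproof}
This is immediate if the three right sides are nonnegative before $c$ is added. If $I(U;Z)<I(U;V)$, replace $U$ by a constant and $K$ by $(U,K)$. This raises the first right side to zero and preserves the others. If $I(U,K;Y)<I(U,K;V)$, then $R_0+R_1\le c$, so $r\ominus c=0\in\Rs(W)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{t1a})]
We first recall, following \cite{St,DVZL}, why $\Rnf(W)\subseteq\Rs(W)$ for every physically degraded $W$. Given a code, let $J$ be uniform on $\{1,\dots,N\}$ and independent of everything else, and put
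\[
U=(T,Z^{J-1},V_{J+1}^N,J),\qquad K=(S,Y^{J-1}),\qquad (X,V,Y,Z)=(X_J,V_J,Y_J,Z_J).
\]
Then $(U,K)\to(X,V)\to Y\to Z$ even with feedback, and $V$ is independent of $J$. Apply Lemma \ref{Lchain} with $M=T$, $B_i=Z_i$, and again with $M=(S,T)$, $B_i=(Y_i,Z_i)$. Together with Fano's inequality, this gives the two rate constraints of $\Rs(W)$ up to $o(1)$. Also
\[
H(S|Z^N)\le H(Y^N|Z^N)+o(N)\le NH(Y|Z)+o(N).
\]
Lemma \ref{Lslack} and the compactness of $\Rs(W)$ give the claim.

In particular $\Rnf(W\times\Gamma)\subseteq\Rs(W\times\Gamma)$. Take a triple in the latter region, with auxiliaries $(U,K)$. Two applications of Lemma \ref{Lsplit} give
\begin{align*}
R_0&\le I(U,O;Z)-I(U,O;V)+c,\\
R_0+R_1&\le I(U,O,K;Y)-I(U,O,K;V)+c.
\end{align*}
Moreover $R_e\le H(Y,O|Z,O)\le H(Y|Z)$. Lemma \ref{Lslack}, with auxiliaries $(U,O)$ and $K$, completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{t1b})]
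Consider codes achieving $(R_0,R_1)$ on $W\times\Gamma$ in which at most $O$ is fed back. Lemma \ref{Lchain}, applied to the link with $M=(S,T,V^N)$, gives
\begin{equation}\label{leak}
I(T,V^N;O^N)+I(S;O^N|T,V^N)=I(S,T,V^N;O^N)\le Nc .
\end{equation}
No output of $W$ is fed back, so $U=(T,O^N)$ and $K=S$ are valid auxiliaries for the $N$-fold product of $W$. Since $S,T,V^N$ are independent,
\begin{align*}
\alpha&:=I(U;Z^N)-I(U;V^N)\ge I(T;Z^N,O^N)-I(T,V^N;O^N),\\
\beta&:=I(K;Y^N|U)-I(K;V^N|U)=I(S;Y^N,O^N|T)-I(S;O^N|T,V^N).
\end{align*}
By Fano's inequality and (\ref{leak}), up to terms $o(N)$,
\[
\alpha\ge N(R_0-c),\qquad\beta\ge N(R_1-c),\qquad\alpha+\beta\ge N(R_0+R_1-c).
\]
Apply (\ref{inner}) to the $N$-fold product. If $\alpha\ge0$, it gives $(\alpha,\beta^{+})/N\in\Cn(W)$, where we take $K$ constant if $\beta<0$. If $\alpha<0$, use a constant and $(U,K)$ as the two auxiliaries. Since $I(U;Y^N)\ge I(U;Z^N)$, this gives $(0,(\alpha+\beta)^{+})/N\in\Cn(W)$. In either case the pair obtained dominates $(R_0,R_1)\ominus c$ up to $o(1)$, and $\Cn(W)$ is closed.
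\end{IEEEproof}

\section{Size Constraints of the Auxiliary Random Variables}\label{appSize}

We use the support lemma \cite[App.~C]{EK}. For each $u$, preserve $p(x,v|u)$ and $H(V|K,U=u)-H(Y|K,U=u)$. These are $|\mathcal{X}||\mathcal{V}|$ constraints, so $K$ needs that many values for each $u$. The same alphabet can be reused for every $u$, because $K$ appears only together with $U$. Next preserve $p(x,v)$, $H(V|U)-H(Z|U)$ and $H(V|U,K)-H(Y|U,K)$, which needs $|\mathcal{X}||\mathcal{V}|+1$ values of $U$. The three right sides in the definition of $\Rs(W)$ are unchanged.

\section{Proof of Theorem \ref{T2}}\label{appT2}

We describe the link and the code for $L$ receivers, since Theorem \ref{T3} uses them too. Theorem \ref{T2} is the case $L=2$, with $(Y_1,Y_2)=(Y,Z)$ and $(M_1,M_2)=(S,T)$.

\subsection{Construction of the Link}

Let $\BB=\{0,1\}^{b^2}$. Consider a set $\mathcal{A}\subseteq\BB\times\BB^L$ and integers $0\le l_1,\dots,l_L\le b^2$. For nonempty $\cJ$ and $\lambda_{\cJ}\in\BB^{\cJ}$, put $l_{\cJ}=\sum_{k\in\cJ}l_k$ and
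\[
\mathcal{A}(\lambda_{\cJ})=\{v\in\BB:\ (v,\lambda')\in\mathcal{A}\text{ for some }\lambda'\text{ with }\lambda'_{\cJ}=\lambda_{\cJ}\}.
\]
We call $\tau=(\mathcal{A},l_1,\dots,l_L)$ a \emph{test} if
\begin{equation}\label{test}
|\mathcal{A}(\lambda_{\cJ})|\le2^{-l_{\cJ}}|\BB|\qquad\text{for all nonempty }\cJ\text{ and all }\lambda_{\cJ}.
\end{equation}
There are finitely many tests. The link $\Gamma_b$ is defined as follows.

\begin{itemize}
\item \textbf{(State)} With probability $1-1/b$ the state is the idle symbol $\bot$, and then the output is $\bot$. Otherwise the link is \emph{active} and its state $v$ is uniform on $\BB$.

\item \textbf{(Input)} An input consists of a test $\tau$, labels $\lambda=(\lambda_1,\dots,\lambda_L)\in\BB^L$ and data words $d_1,\dots,d_L\in\BB$. It is \emph{accepted} if $(v,\lambda)\in\mathcal{A}$.

\item \textbf{(Output)} At each active use the link draws a new table $G$, which assigns independent uniform words $G(k,\tau,\lambda_k)\in\BB$ to all triples $(k,\tau,\lambda_k)$. It then forms pads $P_1,\dots,P_L\in\BB$. If the input is accepted, the first $l_k$ bits of $P_k$ are those of $G(k,\tau,\lambda_k)$, and its other bits are fresh uniform bits. If not, all bits of all pads are fresh. The output is
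\[
O=(G,\ d_1\oplus P_1,\ \dots,\ d_L\oplus P_L).
\]
\end{itemize}

A receiver that knows $\tau$ and $\lambda_k$ can read $l_k$ bits of $d_k$ from an accepted input. Condition (\ref{test}) forces accepted labels to vary with the state, so they cannot be agreed on in advance.

\subsection{Capacity of the Link}

\begin{lemma}\label{Lcap}
We have $c(\Gamma_b)\le L/b$ and $c(\Phi_q)\le1$.
\end{lemma}

\begin{IEEEproof}
Both links have the following form. With probability $1-\delta$ the state and the output are $\bot$. Otherwise the state is uniform on a set $\mathcal{V}_0$ and the output is $(G,B)$, where $G$ is independent of the state and input, and $B$ lies in a set $\mathcal{B}$. For two pairs of an active state and an input, define
\[
\kappa(v,x;\bar v,\bar x)=|\mathcal{B}|\Pr\{B=\bar B\},
\]
where $B$ and $\bar B$ are the corresponding outputs, drawn independently given a common $G$. We claim that the capacity is at most $\delta\gamma$ whenever
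\begin{equation}\label{coll}
\frac{1}{|\mathcal{V}_0|}\sum_{v\in\mathcal{V}_0}\max_x\kappa(v,x;\bar v,\bar x)\le2^{\gamma}\qquad\text{for all }(\bar v,\bar x).
\end{equation}

To prove the claim, let $p(v,x)$ be any distribution with $v\in\mathcal{V}_0$, and let $u$ denote uniform distributions. We have
\[
\EE\big[\,|\mathcal{B}|\,p(B|G)\ \big|\ v,x\big]=\sum_{\bar v,\bar x}p(\bar v,\bar x)\kappa(v,x;\bar v,\bar x).
\]
By Jensen's inequality and (\ref{coll}),
\begin{align*}
D(p_{GB}\|p_G\times u)-D(p_{V'}\|u)&=\EE\log\frac{|\mathcal{B}|\,p(B|G)}{|\mathcal{V}_0|\,p(V')}\\
&\le\log\sum_{\bar v,\bar x}p(\bar v,\bar x)\sum_{v:\,p(v)>0}\frac{1}{|\mathcal{V}_0|}\sum_xp(x|v)\kappa(v,x;\bar v,\bar x)\le\gamma .
\end{align*}
Let $\mu$ be the true state distribution. Let $\nu$ be the output distribution that gives mass $1-\delta$ to $\bot$ and spreads the rest according to $p_G\times u$. For any $p(v,x)$, now allowing $v=\bot$, the chain rule for divergence gives
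\[
D(p_O\|\nu)-D(p_{V'}\|\mu)\le\gamma\,p(V'\ne\bot),
\]
because the terms due to the activity indicator cancel. Apply this to $p(v,x|K=k)$ and average over $k$. Since $I(K;O)\le\sum_kp(k)D(p_{O|k}\|\nu)$ and $I(K;V')=\sum_kp(k)D(p_{V'|k}\|\mu)$, we obtain $I(K;O)-I(K;V')\le\delta\gamma$, as claimed.

For $\Phi_q$ we have $\delta=1$ and $\kappa\le q$. If $v\ne\bar v$, at most one value of $G$ solves $x+Gv=\bar x+G\bar v$, so $\kappa\le q/(q-1)$. The left side of (\ref{coll}) is at most $2$.

For $\Gamma_b$ we have $\delta=1/b$ and $\mathcal{B}=\BB^L$. Fix $(\bar v,\bar x)$, with test $(\mathcal{A},l_1,\dots,l_L)$ and labels $\bar\lambda$. Given $(v,x)$, let $\cJ=\{k:\lambda_k=\bar\lambda_k\}$ if both inputs are accepted and use the same test, and let $\cJ=\emptyset$ otherwise. The differences $P_k\oplus\bar P_k$ are independent over $k$. For $k\notin\cJ$ the difference is uniform on $\BB$. For $k\in\cJ$ its first $l_k$ bits vanish and the others are uniform. Hence $\kappa\le2^{l_{\cJ}}$, with $l_\emptyset=0$. If $\cJ\ne\emptyset$, then $v\in\mathcal{A}(\bar\lambda_{\cJ})$. Therefore
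\[
\max_x\kappa(v,x;\bar v,\bar x)\le1+\sum_{\cJ\ne\emptyset}2^{l_{\cJ}}\,\mathbf{1}\{v\in\mathcal{A}(\bar\lambda_{\cJ})\}.
\]
By (\ref{test}), each of the $2^L$ terms has average at most one over $v$. So (\ref{coll}) holds with $\gamma=L$.
\end{IEEEproof}

\subsection{Driving the Channel by a Seed}

The inputs of $W$ will depend on the states, but not on the messages. A \emph{seed map} is a function $\varphi:\{0,1\}^r\times\mathcal{V}^m\to\mathcal{X}^m$, for some $r$ and $m$. It is used on $m$ channel uses with $X^m=\varphi(\Omega,V^m)$, where the seed $\Omega$ is uniform on $\{0,1\}^r$ and independent of $V^m$.

\begin{lemma}\label{Lseed}
For a two-receiver channel, every $p(u,k,x|v)$ and every $\epsilon>0$, there is a seed map with
\begin{align*}
\tfrac1mI(\Omega;Z^m)&\ge I(U;Z)-I(U;V)-\epsilon,\\
\tfrac1mI(\Omega;Y^m)&\ge I(U,K;Y)-I(U,K;V)-\epsilon,\\
\tfrac1mH(Y^m|Z^m)&\ge H(Y|Z)-\epsilon .
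\end{align*}
\end{lemma}

\begin{IEEEproof}
We use the strong functional representation lemma of Li and El Gamal \cite[Theorem 1]{LE}. It states that any pair $(A,B)$ on finite alphabets can be realized as $B=f(A)$, where $f$ is a random function independent of $A$ and
\[
H(B|f)\le I(A;B)+\log(I(A;B)+1)+4 .
\]

Let $(V^m,U^m,K^m,X^m)$ be i.i.d.\ with the given distribution, and put $\delta_m=\log(m\log|\mathcal{V}|+1)+4$. The lemma gives $U^m=f(V^m)$. For each value $u$ of $U^m$, apply it to the conditional distribution of $(V^m,K^m)$ given $U^m=u$, obtaining $f_u$. Take all these functions independent of each other and of $V^m$, and set $K^m=f_{U^m}(V^m)$. Generate $X^m$ from $(V^m,U^m,K^m)$ by one more independent random function. This reproduces the i.i.d.\ distribution. The collection $\Omega_0$ of all the functions has a finite alphabet, is independent of $V^m$, and satisfies
\[
H(U^m|\Omega_0)\le mI(U;V)+\delta_m,\qquad H(U^m,K^m|\Omega_0)\le mI(U,K;V)+2\delta_m .
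\]
Now
\[
I(\Omega_0;Z^m)\ge I(U^m;Z^m)-H(U^m|\Omega_0),\qquad I(\Omega_0;Y^m)\ge I(U^m,K^m;Y^m)-H(U^m,K^m|\Omega_0).
\]
For large $m$, the three desired inequalities thus hold for $\Omega_0$ with $\epsilon/2$ in place of $\epsilon$. Fix such an $m$. The three quantities are continuous in the distribution of $\Omega_0$, which can be approximated arbitrarily well by that of a function of $r$ uniform bits.
\end{IEEEproof}

The next lemma is the coding theorem. It turns information about the seed into message rate.

\begin{lemma}\label{Lcode}
Let $W$ have $L$ receivers, with all outputs fed back. Suppose that a seed map and rates $R_k\ge0$ satisfy
\begin{equation}\label{poly}
\sum_{k\in\cJ}R_k\le\tfrac1mI(\Omega;Y_{\cJ}^m)\qquad\text{for all nonempty }\cJ .
\end{equation}
For every $\epsilon>0$ and all sufficiently large $b$, the tuple $(R_1,\dots,R_L)\ominus\epsilon$ is achievable on $W\times\Gamma_b$. If $L=2$, the equivocation rate of $M_1$ at receiver 2 can at the same time be made at least $\min\{R_1,\eta\}-2\epsilon$, where $\eta=\frac1mH(Y_1^m|Y_2^m)$.
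\end{lemma}

Its proof occupies the next two subsections.

\subsection{Code Construction}

\begin{itemize}
\item \textbf{(One block)} A block consists of $b$ channel uses and is driven by a word $v\in\BB$. Let $t=\lfloor b/m\rfloor$. Read the first $tr$ bits of $v$ as $t$ seeds, and apply $\varphi$ to $t$ consecutive groups of $m$ uses of $W$. Receiver $k$ encodes its $tm$ outputs, by a fixed injection, as a label $\Lambda_k\in\BB$. For large $b$ the seeds and the labels fit into $b^2$ bits. Let $\pi(v,\lambda)$ be the joint distribution of a uniform driving word and the resulting labels.

\item \textbf{(The test)} Put $l_k=\lfloor b(R_k-\epsilon/2)^{+}\rfloor$ and
\[
\mathcal{A}=\big\{(v,\lambda):\ \pi(v,\lambda)>0,\ \text{and }\pi(v|\lambda_{\cJ})\ge2^{l_{\cJ}}/|\BB|\text{ for all }\cJ\text{ with }l_{\cJ}>0\big\}.
\]
Since $\sum_v\pi(v|\lambda_{\cJ})=1$, condition (\ref{test}) holds. For large $b$ we also have $l_k\le b^2$, so this defines a test $\tau$. It is fixed and known to everyone.

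\item \textbf{(Schedule)} Fix $\theta\in(0,\frac12)$ with $2\theta R_k<\epsilon/2$ for all $k$. Let $N=nb$ and $n'=\lfloor(1-2\theta)n\rfloor$, where $n\to\infty$ with $b$ fixed. For $j\le n'$, block $j$ occupies the times $(j-1)b+1,\dots,jb$. Let $\sigma_1<\sigma_2<\cdots$ be the active times of the link, and assign to block $j$ the time $i_j=\sigma_{j+\lceil\theta n\rceil}$. Call the activity pattern \emph{good} if $jb<i_j\le N$ for all $j\le n'$. The encoder knows the pattern in advance, and the receivers see it in $O^N$. If it is not good, the encoder sends fixed inputs throughout and an error is declared.

\item \textbf{(Encoding)} Each message $M_k$ is encoded, by an outer code chosen below, into $n'$ words of $l_k$ bits. These are extended by zeros to words $d_{1,k},\dots,d_{n',k}\in\BB$. Block $j$ is driven by the future link state $V'_{i_j}$. The encoder learns the labels $\Lambda_j=(\Lambda_{j,1},\dots,\Lambda_{j,L})$ from the feedback. At time $i_j$ it gives the link the input $(\tau,\Lambda_j,d_{j,1},\dots,d_{j,L})$. All remaining inputs of $W$ and $\Gamma_b$ are fixed symbols.

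\item \textbf{(Decoding)} From the link output at time $i_j$, receiver $k$ computes the first $l_k$ bits of
\[
(d_{j,k}\oplus P_{j,k})\oplus G_j(k,\tau,\Lambda_{j,k})
\]
and passes them to the outer decoder.
\end{itemize}

\subsection{Proof of Achievability}

\emph{Error probability.} Extend the state sequence of the link indefinitely. The strong law of large numbers gives $\sigma_j/j\to b$, and hence $\max_{j\le n}|\sigma_j-jb|/n\to0$ almost surely. So the pattern is good with probability tending to one. Condition on a good pattern. The states $V'_{i_j}$ are then i.i.d.\ and uniform, and the pads do not depend on the data words. Consequently the tuples
\begin{equation}\label{iid}
(V'_{i_j},\Lambda_j,G_j,P_{j,1},\dots,P_{j,L}),\qquad j=1,\dots,n',
\end{equation}
are i.i.d.\ and independent of the messages. We drop the index $j$ when discussing one of them.

Let $e_b$ be the probability that the input is rejected. The variable $\log(|\BB|\,\pi(V'|\Lambda_{\cJ}))$ is a sum of $t$ i.i.d.\ information densities, each with mean $I(\Omega;Y_{\cJ}^m)$. If $l_{\cJ}>0$, then (\ref{poly}) gives
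\[
l_{\cJ}\le b\big(\tfrac1mI(\Omega;Y^m_{\cJ})-\epsilon/2\big).
\]
Since $t/b\to1/m$, the weak law of large numbers shows that $e_b\to0$ as $b\to\infty$.

Receiver $k$ obtains its $l_k$ data bits exactly when the input is accepted, and obtains uniform bits otherwise. It therefore sees a memoryless additive-noise channel of capacity at least $(1-e_b)l_k-1$. If $R_k>\epsilon$, then for large $b$
\[
(1-2\theta)\,\frac{(1-e_b)l_k-1}{b}>R_k-\epsilon .
\]
The channel coding theorem supplies an outer code of rate $R_k-\epsilon$ per use of $W\times\Gamma_b$ whose error probability vanishes as $n\to\infty$. If $R_k\le\epsilon$, the message $M_k$ is constant.

\emph{Equivocation.} Let $L=2$. The pattern is independent of the messages, and nothing is revealed when it is bad, so we again condition on a good pattern. The outputs caused by fixed inputs are independent of the messages and of (\ref{iid}), and can be discarded. Put
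\[
\Xi_j=(\Lambda_{j,2},G_j,P_{j,2}),\qquad C_j=d_{j,1}\oplus P_{j,1}.
\]
The remaining observations of receiver 2 are a function of $(M_2,\Xi^{n'},C^{n'})$, and $(M_2,\Xi^{n'})$ is independent of $M_1$. The information they contain about $M_1$ is therefore at most
\begin{equation}\label{eq1}
I(M_1;C^{n'}|\Xi^{n'},M_2)\le n'\big(b^2-H(P_1|\Xi)\big).
\end{equation}
Let $F$ indicate acceptance, and let $\Theta$ be the first $l_1$ bits of $G(1,\tau,\Lambda_1)$. Then
\begin{align}
H(P_1|\Xi)&\ge H(P_1|\Xi,F)\stackrel{(a)}{=}H(P_1|\Lambda_2,G,F)\nonumber\\
&\stackrel{(b)}{\ge}b^2-l_1+H(\Theta|\Lambda_2,G,F)\nonumber\\
&\ge b^2-l_1+H(\Theta|\Lambda_2,G)-1\nonumber\\
&\stackrel{(c)}{\ge}b^2-l_1-\EE\log\big(\pi(\Lambda_1|\Lambda_2)+2^{-l_1}\big)-1\nonumber\\
&\ge b^2-\EE\big(l_1+\log\pi(\Lambda_1|\Lambda_2)\big)^{+}-2.\label{eq2}
\end{align}
Step (a) holds because, given $(\Lambda_2,G,F)$, the pad $P_2$ depends only on its own fresh bits. Step (b) holds because $P_1$ is $\Theta$ followed by fresh bits on acceptance, and is uniform on rejection. For (c), write
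\[
H(\Theta|\Lambda_2,G)=-\EE\log\sum_{\lambda_1}\pi(\lambda_1|\Lambda_2)\,\mathbf{1}\{G(1,\tau,\lambda_1)\text{ begins with }\Theta\}
\]
and apply Jensen's inequality to the average over $G$, which is independent of the labels. For $\lambda_1\ne\Lambda_1$ the indicator has mean $2^{-l_1}$.

The variable $-\log\pi(\Lambda_1|\Lambda_2)$ is a sum of $t$ bounded i.i.d.\ terms of mean $m\eta$. After division by $b$ it converges to $\eta$ in $L^1$. By (\ref{eq1}) and (\ref{eq2}), for large $b$ the leakage is at most $N[(R_1-\eta)^{+}+\epsilon]$. The equivocation rate is thus at least
\[
R_1-\epsilon-(R_1-\eta)^{+}-\epsilon=\min\{R_1,\eta\}-2\epsilon .
\]
This proves Lemma \ref{Lcode}.

\subsection{Completion of the Proof}

Let $Z$ be a function of $Y$. Feedback of $Y$ then reveals both outputs, and receiver 1 can run the decoder of receiver 2. Take $(R_0,R_1,R_e)\in\Rs(W)$ and $\epsilon>0$. With the seed map of Lemma \ref{Lseed}, the rates $(R_1-\epsilon)^{+}$ for $S$ and $(R_0-\epsilon)^{+}$ for $T$ satisfy (\ref{poly}), and $\eta\ge H(Y|Z)-\epsilon$. By Lemma \ref{Lcode},
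\[
\big((R_0-2\epsilon)^{+},\ (R_1-2\epsilon)^{+},\ (R_e-3\epsilon)^{+}\big)\in\Rnf(W\times\Gamma_b)
\]
for all large $b$. Apply this to a finite $\epsilon$-net of $\Rs(W)$ in the maximum norm. For all large $b$, every point of $\Rs(W)$ is then within $4\epsilon$ of $\Rnf(W\times\Gamma_b)$. In the other direction, (\ref{t1a}) and Lemma \ref{Lcap} show that every point of $\Rnf(W\times\Gamma_b)$ is within $2/b$ of $\Rs(W)$. This proves the first limit. The second follows from (\ref{t1b}) and $\Cn(W)\subseteq\Cn(W\times\Gamma_b)$.

\section{Proof of Theorem \ref{T3}}\label{appT3}

\subsection{Converse Part with Feedback}

Fix a nonempty $\cJ$. Apply Lemma \ref{Lchain} with $M=(M_k)_{k\in\cJ}$, $B_i=(Y_{\cJ,i},O_i)$ and the state sequence $V'^N$, and then apply Lemma \ref{Lsplit} with $V$ constant. With Fano's inequality this gives
\[
N\sum_{k\in\cJ}R_k-o(N)\le\sum_i\big[I(K_i,O_i;Y_{\cJ,i})+c\big]\le\sum_i\big[I(X_i;Y_{\cJ,i})+c\big]\le N\big[I(X;Y_{\cJ})+c\big].
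\]
The last step uses concavity, with $p_X$ the average of the distributions of the $X_i$. This distribution does not depend on $\cJ$. Passing to a convergent subsequence shows that $(R_1,\dots,R_L)\ominus c\in\mathcal{C}^{*}(W)$.

\subsection{Converse Part without Feedback}

Take a code for $W\times\Gamma$ without feedback, with message tuple $M$ uniform on $\mathcal{M}=\prod_k\mathcal{M}_k$ and error probability $\epsilon_N\to0$. Lemma \ref{Lchain} gives $I(M;O^N)\le Nc$. For each value $o$ of $O^N$, let $\mathcal{G}_o$ be the set of tuples $\mu$ such that the event $\{M=\mu,O^N=o\}$ has positive probability and conditional error probability at most $\sqrt{\epsilon_N}$. Markov's inequality gives $\Pr\{M\notin\mathcal{G}_{O^N}\}\le\sqrt{\epsilon_N}$. Hence
\[
\log|\mathcal{M}|-Nc\le H(M|O^N)\le1+\sqrt{\epsilon_N}\log|\mathcal{M}|+\max_o\log|\mathcal{G}_o| .
\]
So some $\mathcal{G}_o$ has density $\xi\ge2^{-Nc-o(N)}$ in $\mathcal{M}$. Build this $o$ into the decoders. Any $\mu\in\mathcal{G}_o$ can now be sent over $W$ alone with error probability at most $\sqrt{\epsilon_N}$, by drawing $X^N$ from its conditional distribution given $(\mu,o)$.

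We finish with a mutual covering argument, as in Marton's coding \cite[Ch.~8]{EK}. Fix $\delta>0$. Give receiver $k$ a new message set of size $\max\{1,\lfloor|\mathcal{M}_k|2^{-N(c+2\delta)}\rfloor\}$. Attach to every new message a list of $\ell=\lceil2^{N(c+\delta)}\rceil$ independent uniform elements of $\mathcal{M}_k$. Given the new messages, the encoder looks only at their $L$ lists and sends a tuple in their product that belongs to $\mathcal{G}_o$.

The number of suitable index tuples has mean $\ell^L\xi$. Its variance is at most $L\ell^{2L-1}\xi$, because two index tuples that differ in every coordinate select independent elements of $\mathcal{M}$. By Chebyshev's inequality, the encoder fails with probability at most $L/(\ell\xi)\to0$. The $k$th coordinate of the selected tuple occurs in another list of receiver $k$ with probability at most $2\cdot2^{-N\delta}$. Some choice of the lists therefore gives vanishing error probability at the rates $(R_k-c-2\delta)^{+}$. Let $\delta\to0$.

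\subsection{Direct Part}

Let $(R_1,\dots,R_L)\in\mathcal{C}^{*}(W)$, with input distribution $p_X$, and let $\epsilon>0$. Take $m=1$, and choose $\varphi$ so that the distribution of $\varphi(\Omega)$ is close to $p_X$. By continuity, $(R_1,\dots,R_L)\ominus\epsilon$ satisfies (\ref{poly}). Lemma \ref{Lcode} shows that $(R_1,\dots,R_L)\ominus2\epsilon$ is achievable on $W\times\Gamma_b$ for all large $b$. A finite net of $\mathcal{C}^{*}(W)$, the converse part and Lemma \ref{Lcap} give the stated limit.

\section{Proof of Theorem \ref{T4}}\label{appT4}

Let $C_k$ be the Gel'fand--Pinsker capacity of the channel to receiver $k$. Lemma \ref{Lchain}, with $M=M_k$ and $B_i=Y_{k,i}$, shows that $R_k\le C_k$ even with feedback. Equal time sharing achieves $(C_1,\dots,C_L)/L$ without feedback. Hence $\Cnf(W)\subseteq L\cdot\Cn(W)$.

For the second statement we extend the example of Section \ref{secIV}. Let $X\in\mathbb{F}_q$, and let $E\in\{1,\dots,L\}$ be independent of the input, with $\Pr\{E\ge k\}=\rho^{k-1}$. Receiver $k$ observes $(X,E)$ if $E\ge k$, and an erasure otherwise. Call this channel $W_{\rho,L}$, and let $W=W_{\rho,L}\times\Phi_q$. Each output of $W$ is a function of the preceding one.

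With feedback, use the scheme (\ref{scheme}) with one queue for each receiver. It achieves $R_k=s\Pr\{E=k\}$, and so
\begin{equation}\label{gain}
\sum_{k=1}^L\rho^{1-k}R_k=\big(L-(L-1)\rho\big)s .
\end{equation}
Without feedback, the capacity region of the degraded channel $W_{\rho,L}$ consists of the tuples with $R_k\le I(U_k;Y_k|U_{k+1})$ for some Markov chain $U_L\to\cdots\to U_1=X$, where $U_{L+1}$ is constant \cite[Ch.~5]{EK}. Here $I(U_k;Y_k|U_{k+1})=\rho^{k-1}I(U_k;X|U_{k+1})$, and the terms $I(U_k;X|U_{k+1})$ sum to $H(X)\le s$. By Theorem \ref{T3} and $c(\Phi_q)\le1$, every tuple in $\Cn(W)$ satisfies
\begin{equation}\label{nogain}
\sum_{k=1}^L\rho^{1-k}R_k\le s+\sum_{k=1}^L\rho^{1-k}.
\end{equation}
Choose $\rho$ with $L-(L-1)\rho>a$, and then choose $q$ large. The right side of (\ref{gain}) exceeds $a$ times that of (\ref{nogain}), so $\Cnf(W)\not\subseteq a\cdot\Cn(W)$.

\end{document}
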